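# A Long-Horizon Lower Bound for Ordered Slates with Separable Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ordered slate problem of Kale, Reyzin and Schapire, a learner fills $s$ positions with distinct ads out of $K$ in each of $T$ rounds. We study it when clicks are *separable*: each user examines an arbitrary set of positions, likes an arbitrary set of ads, and clicks where the two meet. One might hope that this lowers the regret from the ordered rate $s\sqrt{KT}$ to the unordered rate $\sqrt{sKT}$. We show that it does not. For $s\le K\le \mathrm{poly}(s)$ and every $T\ge sK$, the minimax regret is at least $s^{2/3-o(1)}\sqrt{KT}$, even for i.i.d. users.

We also let the learner name $u$ positions before each round and then see which of them were examined. In the same range of $K$ and $T$, and for $s^{2/3}\le u\le s$, we show that the minimax regret against an oblivious adversary is $s^{1\pm o(1)}\sqrt{KT/u}$. For smaller $u$ the exact exponent remains open. The hard instances are built from flats tangent to a sphere, with slopes drawn from a rank-metric code.

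## 1 Introduction

Kale, Reyzin and Schapire [10] studied two bandit models of a web page with several ad slots. If the reward of an ad does not depend on its position, they obtain regret $4\sqrt{sK\ln(K/s)T}$. If every (position, ad) pair has its own reward, they obtain $4s\sqrt{K\ln(K)T}$. They note in a footnote that the first model is the case of equal positional factors, and that the two bounds differ by about $\sqrt s$.

The usual explanation of position effects lies between these models. A user clicks on an ad when she looks at its position and likes the ad. Her reward matrix then has rank one, and is described by $s+K$ bits instead of $sK$. Both factors may change from user to user. How much of the factor $\sqrt s$ can a learner save by exploiting this structure?

We show that it can save at most $s^{1/3+o(1)}$, provided that $K$ is polynomial in $s$ and $T\ge sK$. Since $T$ can be arbitrarily large, this is a bound on the coefficient of $\sqrt T$ and cannot be absorbed into a start-up cost.

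The difficulty comes from not knowing where the user looked. To measure it, we allow the learner to *probe* $u$ positions per round, as a publisher might do by attaching viewability monitors to some slots. We give an algorithm that improves the ordered bound by $\sqrt u$, up to logarithms, when $T\ge sK$. In the range above, our lower bound shows that this is optimal up to $s^{o(1)}$ for all $u\ge s^{2/3}$.

**Previous Work.** Audibert, Bubeck and Lugosi [2] removed the logarithms from the two bounds above. Lattimore et al. [14] proved a lower bound of $\Omega(\sqrt{sKT})$ using users who examine every position. This is the best long-horizon lower bound we know of in the literature that applies to separable clicks. Chen, Zhao and Li [8] proved $\Omega(s\sqrt{KT})$ for what they call the adversarial position-based model. Their adversary chooses a separate set of attractive ads for each position, so its matrices need not be separable.

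Lagrée, Vernade and Cappé [13] studied the position-based model with fixed factors. Yasuda, Nakamura and Nguyen [17] studied a stochastic model in which browsing depth is observed. Our hard distribution correlates examination with attraction across users, so our lower bound says nothing about a single position-based model with fixed factors.

Our construction uses Behrend's sphere argument [5], in the tradition of the induced-matching constructions of Ruzsa and Szemerédi [16] and of Alon, Moitra and Sudakov [1]. We combine it with Gabidulin's codes [9]. The change of measure follows Auer et al. [3]. Our algorithm uses the entropy-plus-log-barrier regularizer of Bubeck, Cohen and Li [6], and its estimator is a relative of those used for side observations [15].

## 2 Statement of the problem and main results

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf X\bullet\mathbf Y=\sum_{ij}X_{ij}Y_{ij}$, and $\mathbf{RE}$ for relative entropy. Norms are Euclidean.

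**Problem Statement.** Let $2\le s\le K$. An oblivious adversary fixes a sequence of users $(E_t,A_t)$. Here $E_t\subseteq[s]$ is the set of examined positions and $A_t\subseteq[K]$ is the set of attractive ads. The reward matrix is
$$R_{ij}(t)=\mathbf 1[i\in E_t]\cdot\mathbf 1[j\in A_t].$$

In round $t$ the learner chooses a one-to-one map $\pi_t:[s]\to[K]$, together with a set $S_t\subseteq[s]$ of at most $u$ probes. It then observes the clicks $R_{i,\pi_t(i)}(t)$ for all $i$, and the set $E_t\cap S_t$. Its regret is
$$\mathrm{Regret}_T=\max_\pi\sum_{t,i}R_{i,\pi(i)}(t)-\sum_{t,i}R_{i,\pi_t(i)}(t).$$
Let $V_u=V_u(s,K,T)$ be the minimax expected regret. The case $u=0$ is the ordered slate problem of [10] with loss matrices $-\mathbf R(t)$.

**Our results.**

**Theorem 2.1.** *Fix $\nu\ge1$. For all sufficiently large $s$, all $s\le K\le s^\nu$ and all $T\ge sK$, the following bounds on $V_u$ hold.*

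| Probes | Lower bound (Sec. 3) | Upper bound |
|---|---|---|
| $u=0$ | $s^{2/3-o(1)}\sqrt{KT}$ | $O(s\sqrt{KT})$, known [2] |
| $1\le u\le s^{2/3}$ | $s^{2/3-o(1)}\sqrt{KT}$ | $O\big(s\ln (K)\sqrt{KT/u}\big)$ (Sec. 4.1) |
| $s^{2/3}\le u\le s$ | $s^{1-o(1)}\sqrt{KT/u}$ | $O\big(s\ln (K)\sqrt{KT/u}\big)$ (Sec. 4.1) |

*The factor $s^{-o(1)}$ is $2^{-O((\log s)^{2/3}\log\log s)}$, with a constant depending only on $\nu$. The lower bounds hold even for i.i.d. users.*

We do not know whether $2/3$ is the right exponent for $u=0$. Section 4.2 shows that any long-horizon upper bound with exponent below $3/4$ would imply a linear lower bound for an explicit problem in three-party communication complexity.

## 3 The lower bound

### 3.1 Main ideas

The standard lower bound hides one slightly better ad for each position, and argues that the learner can test a pair only by displaying it. With separable users, we favor a pair $(i,j)$ by correlating the events $i\in E$ and $j\in A$. This correlation can leak. A click on $j$ anywhere shows that $j\in A$, and any click in position $i$ shows that $i\in E$. When clicks are plentiful, one round tests about $s^2$ pairs instead of $s$.

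To limit the leak, we divide the page into sections and give each ad a set of sections where it belongs. A user opens many sections and likes many ads, but each ad she likes belongs to at most one opened section. Moreover, two ads that belong to the same section are seldom clicked there together. The following definition records these properties.

**Definition.** A *tangency system* with parameters $(h,J,k,\Delta,D,\beta)$ has $h$ points and sets $N_1,\dots,N_J$ of at most $k$ points each, with every point in exactly $\Delta$ sets. It also has a random pair $(P,Q)$, where $P$ is a set of points and $Q\subseteq[J]$, such that:

- **(a)** $|N_j\cap P|\le1$ for every $j\in Q$.
- **(b)** $\Pr[X\in P,\ j\in Q]=\beta$ whenever $X\in N_j$.
- **(c)** $\Pr[X\in P,\ j\in Q,\ j'\in Q]\le\beta/D$ whenever $j\ne j'$ and $X\in N_j\cap N_{j'}$.

Here $\beta>0$, and the other parameters are positive integers.

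**Theorem 3.1.** *Suppose there is a tangency system with $k\ge3$ odd, $\Delta\ge4kD$, $hD\le s$ and $J+hD\le K$. Then for every $T\ge kD^2\Delta/\beta$ and every learner with $u$ probes, there is an i.i.d. distribution of users for which*
$$\mathbb E[\mathrm{Regret}_T]\ \ge\ \frac{hD}{256}\sqrt{\frac{\beta h\Delta\,T}{h+u}}.$$

We prove this in Section 3.2. In Section 3.3 we construct a system in which $hD$, $h$ and $\beta h\Delta$ equal $s$, $s^{2/3}$ and $K$, up to factors $s^{o(1)}$.

### 3.2 From tangency systems to regret

**The instance.** Assign to each point its own *section* of $D$ positions. These $n=hD$ positions are *active*, and $X(i)$ denotes the point of active position $i$. The other positions are never examined.

The ads in $[J]$ are *risky*. The remaining ads, of which there are at least $n$, are *safe*. For active $i$ and risky $j$, call $(i,j)$ *eligible* if $X(i)\in N_j$, and *misplaced* otherwise.

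Before the game, draw a hidden value $\theta_i$ independently for each active $i$. With probability $1/2$ it is $\bot$. Otherwise it is uniform among the $\Delta$ ads eligible for $i$. Put
$$W=2n+Du,\qquad \epsilon=\sqrt{\frac{n\Delta}{2\beta WT}}.$$
Since $W\ge2n$, the assumption on $T$ gives
$$\epsilon\le\frac1{2D\sqrt k}.\tag{1}$$

Let $Y$ be a sum of $k$ independent fair signs, and let $\rho=\mathbb E|Y|/k$. This is the correlation of any one sign with the majority. By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{k/3}$. Together with (1), this gives
$$\epsilon D\le\rho\le1.\tag{2}$$
Given $\theta$, users are drawn independently as in Figure 1.

---

**Distribution of users.** Choose one of four types uniformly at random. Below, $i$ ranges over active positions.

1. Draw $(P,Q)$ and an independent fair bit $a_j$ for each risky ad. Then draw bits $e_i$ independently: $e_i$ is fair if $\theta_i=\bot$, and otherwise equals $a_{\theta_i}$ with probability $(1+\epsilon)/2$. Set $E=\{i:X(i)\in P,\ e_i=1\}$ and $A=\{j\in Q:a_j=1\}$.
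2. Draw $(P,Q)$ and independent fair bits $a_j,e_i$. Set $E=\{i:X(i)\notin P,\ e_i=1\}$ and $A=\{j\in Q:a_j=1\}$.
3. Give each point an independent fair sign, and let $E$ be the union of the positive sections. For each risky $j$, pad the signs of $N_j$ with fresh ones to a total of $k$. Put $j$ in $A$ if their majority is positive.
4. Let $E$ contain all active positions. Put each risky $j$ in $A$ with probability $(1-\Pr[j\in Q])/4$, and each safe ad with probability $(2+\rho)/4$.

---

Figure 1: The hard instance. Type 1 carries the signal, type 3 penalizes misplaced pairs, and types 2 and 4 equalize the means.

**Expected rewards.** Fix an active $i$ and a risky $j$. The click probabilities at $(i,j)$ are as follows:

- Under types 1 and 2 they sum to $\frac14(\Pr[j\in Q]+\beta\epsilon\mathbf 1[j=\theta_i])$, by (b).
- Under type 3 the probability is $\frac14(1+\rho\mathbf 1[(i,j)\text{ eligible}])$.
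- Under type 4 it is $\frac14(1-\Pr[j\in Q])$.

Safe ads are clicked only under type 4. Hence, for every active $i$ and every ad $j$,
$$16\,\mathbb E[R_{ij}\mid\theta]=2+\rho+\beta\epsilon\,\mathbf 1[j=\theta_i]-\rho\,\mathbf 1[(i,j)\text{ misplaced}].\tag{3}$$

A risky ad is eligible for at most $kD$ positions. So for fixed $i$ and $j$,
$$\Pr[\theta_{i'}=j\text{ for some }i'\ne i]\le\frac{kD}{2\Delta}\le\frac18.\tag{4}$$

We compare the learner with the following slate. Position $i$ receives $\theta_i$ if $\theta_i\ne\bot$ and no other position has the same hidden value. The other active positions receive safe ads, and inactive positions receive leftover ads. This slate has no misplaced pair. By (4), it displays at least $7n/16$ pairs $(i,\theta_i)$ in expectation.

It suffices to bound the regret of a deterministic learner, averaged over $\theta$. Let $G$ be the expected number of times it displays a pair $(i,\theta_i)$, and $Z$ the expected number of times it displays a misplaced pair. Both are summed over all rounds and positions. By (3),
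$$16\,\mathbb E[\mathrm{Regret}_T]\ge\beta\epsilon\Big(\frac7{16}nT-G\Big)+\rho Z.\tag{5}$$

**What a round reveals.** In a round of type 1, call an active position $i$ *live* if $X(i)\in P$ and $\pi(i)\in Q$. An ad is *exposed* if it occupies a live position. An active position $i$ is *exposed* if it is live, or if it is probed and $X(i)\in P$.

We give the learner extra feedback after each round. It is told the type. For types 2–4 it is told $(E,A)$. For type 1 it is told $(P,Q)$ and the bits of all exposed positions and ads. This determines the original feedback.

**Lemma 3.2.** *Fix a slate with $b$ misplaced pairs and a set of at most $u$ probes. In a round of type 1, the expected number of eligible pairs $(i,j)$ with both $i$ and $j$ exposed is at most $\beta W+2Db$.*

*Proof.* Consider such a pair, and let $i'$ be the position of $j$. We have $j\in Q$ and $X(i)\in N_j\cap P$. By (a), $X(i)$ is the only point of $N_j\cap P$. Each ad therefore occurs in at most $D$ such pairs, and the ads for which $(i',j)$ is misplaced contribute at most $Db$.

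If $(i',j)$ is eligible, then $X(i')\in N_j\cap P$, so $i'$ lies in the same section as $i$. Fix $i$, and sum over the at most $D$ positions $i'$ of its section that hold an eligible ad.

- If $i$ is probed or holds a misplaced ad, the expected contribution is at most $D\beta$, by (b).
- Otherwise $i$ is exposed only if it holds an eligible ad that lies in $Q$. By (b) for $i'=i$ and (c) for $i'\ne i$, the expected contribution is at most $\beta+(D-1)\beta/D\le2\beta$.

The total is at most $Db+D\beta(u+b)+2\beta n\le\beta W+2Db$. ∎

For an eligible pair, let $C_{ij}$ count the type 1 rounds in which both $i$ and $j$ are exposed. The type and $(P,Q)$ are independent of the learner's choice in that round. Lemma 3.2 therefore gives
$$\sum_{(i,j)\text{ eligible}}\mathbb E[C_{ij}]\le\frac{\beta WT+2DZ}4.\tag{6}$$

**Change of measure.** Fix an active $i$ and all hidden values other than $\theta_i$. Let $\mathbb P_\bot$ and $\mathbb P_j$ be the laws of the extended feedback history when $\theta_i=\bot$ and when $\theta_i=j$.

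Suppose that no other position has hidden value $j$. In a type 1 round, under either law, the pair $(e_i,a_j)$ is independent of all other bits, and each of its two bits is fair. The other bits have the same joint law in both cases.

The feedback distributions in a round thus differ only if both $e_i$ and $a_j$ are revealed. In that event their relative entropy is $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$. The chain rule gives
$$\mathbf{RE}(\mathbb P_\bot\,\|\,\mathbb P_j)\le\epsilon^2\,\mathbb E_\bot[C_{ij}].$$
Let $T_{ij}$ count the rounds with $\pi_t(i)=j$. By Pinsker's inequality,
$$\mathbb E_j[T_{ij}]\le\mathbb E_\bot[T_{ij}]+T\epsilon\sqrt{\mathbb E_\bot[C_{ij}]/2}.$$
If another position does have hidden value $j$, we use $T_{ij}\le T$. By (4), this case has probability at most $1/8$.

Now average over the other hidden values and over the $n\Delta$ eligible pairs. We have $\sum_jT_{ij}\le T$, and $\mathbb E[C_{ij}\mid\theta_i=\bot]\le2\mathbb E[C_{ij}]$. Jensen's inequality and (6) give
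$$G\le\frac{nT}2\Big(\frac18+\frac1\Delta+\sqrt\zeta\Big),\qquad \zeta=\frac{\epsilon^2(\beta WT+2DZ)}{4n\Delta}=\frac18+\frac{DZ}{4\beta WT}.$$
Using $\Delta\ge8$, $\sqrt\zeta\le\frac14+\zeta$ and $W\ge2n$, we obtain
$$\frac7{16}nT-G\ \ge\ \frac{nT}2\Big(\frac38-\zeta\Big)\ \ge\ \frac{nT}8-\frac{DZ}{16\beta}.$$

Substitute this into (5). The coefficient of $Z$ is $\rho-\epsilon D/16$, which is nonnegative by (2). Therefore
$$\mathbb E[\mathrm{Regret}_T]\ge\frac{\beta\epsilon nT}{128}=\frac n{128}\sqrt{\frac{\beta h\Delta T}{2(2h+u)}}\ge\frac n{256}\sqrt{\frac{\beta h\Delta T}{h+u}}.$$
Averaging extends this to randomized learners. For each learner, some fixed $\theta$ attains the bound, and given $\theta$ the users are i.i.d. This proves Theorem 3.1. ∎

### 3.3 A tangency system from spheres and flats

The sets $N_j$ will be flats, $P$ will be part of a random sphere, and $Q$ will consist of flats tangent to that sphere. Strict convexity gives (a). Two flats through a point can both be tangent there only if the center lies in both normal spaces. We obtain (c) by making these spaces nearly transversal.

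**Lemma 3.3.** *Let $d>\kappa\ge1$, $L\ge2$ and $1\le\Delta\le2^{d(\kappa+1)}$ be integers, and put $m=(d+1)L$. There is a tangency system with this value of $\Delta$ and*
$$h=(Lm)^d,\qquad J=\Delta m^d,\qquad k=L^d,\qquad D=L^{d-\kappa},\qquad\beta=\frac{L^d}{d\,m^{2d+2}}.$$

*Proof.* We first choose the slopes. Consider the $2^{d(\kappa+1)}$ maps $\xi\mapsto\sum_{l=0}^\kappa c_l\xi^{2^l}$ on the field $\mathbb F_{2^d}$. They are $\mathbb F_2$-linear, and the difference of any two has at most $2^\kappa$ roots. Write $\Delta$ of them as $d\times d$ matrices with entries in $\{0,1\}$, and call this set $\mathcal B$. The difference of two distinct members has rank at least $d-\kappa$ modulo 2, and hence also over the reals.

Let $I=\{0,\dots,L-1\}^d$. The points are the elements of $I\times\mathbb Z_m^d$. The sets are indexed by $j=(B,c)\in\mathcal B\times\mathbb Z_m^d$, with
$$N_j=\{(x,\ Bx+c\bmod m):x\in I\}.$$
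Each has $L^d$ points, and every point lies in exactly one set for each $B$.

Draw $(v,o,r)$ uniformly from $\{0,\dots,m-1\}^d\times\mathbb Z_m^d\times\{0,\dots,dm^2-1\}$, and let
$$P=\{(x,\ o+w\bmod m):\ x,w\in I,\ \|x-v\|^2+\|w\|^2=r\}.$$
A point of $P$ determines its $w$, because $L\le m$. Put $j=(B,c)$ in $Q$ if $N_j\cap P$ contains a point $(x,o+w)$ with
$$v=x+B^{\top}w.\tag{7}$$

*Property (a).* Let $(x,o+w)\in N_j\cap P$ satisfy (7), and let $(x+\delta,o+w')$ be any point of $N_j\cap P$. Then $w'-w-B\delta\equiv0\pmod m$. Every coordinate of this vector has absolute value at most $(d+1)(L-1)<m$, so $w'=w+B\delta$. The cross terms now cancel:
$$r=\|\delta-B^\top w\|^2+\|w+B\delta\|^2=r+\|\delta\|^2+\|B\delta\|^2.$$
Thus $\delta=0$, and the two points coincide.

*Property (b).* Let $X=(x,y)\in N_j$. By (a), the event $\{X\in P,\ j\in Q\}$ occurs exactly when $X$ is the point in (7). Equivalently,
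$$(v,o,r)=\big(x+B^\top w,\ \ y-w,\ \ \|B^\top w\|^2+\|w\|^2\big)\quad\text{for some }w\in I.\tag{8}$$
These $L^d$ triples are distinct. They all lie in the sample space, since the coordinates of $x+B^\top w$ lie in $[0,(d+1)(L-1)]$ and the third entry is less than $d(d^2+1)L^2\le dm^2$. This gives the stated $\beta$.

*Property (c).* Distinct sets through $X$ have distinct slopes $B$ and $B'$. If a triple satisfies (8) for both, its second entry forces the same $w$, and its first entry then gives $(B-B')^\top w=0$.

The solutions form a subspace of dimension at most $\kappa$. This subspace projects injectively onto some $\kappa$ coordinates, so it contains at most $L^\kappa$ elements of $I$. The probability is therefore at most $\beta L^{\kappa-d}=\beta/D$. ∎

We now prove the lower bounds of Theorem 2.1. Let $\lambda=\log_2s$, $d=\lceil\lambda^{2/3}\rceil$ and $\kappa=\lceil\nu\lambda^{1/3}\rceil$. Let $L$ be the largest odd integer for which
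$$n=hD=L^{3d-\kappa}(d+1)^d\le s/10,$$
and let $\Delta=\lfloor K/(2m^d)\rfloor$. For large $s$ we have $\kappa<d$ and $\log L=\Theta(\lambda^{1/3})$. Since $m^d\le n\le K/10$, we also have $1\le\Delta\le K\le2^{d\kappa}$. So Lemma 3.3 applies.

We check the hypotheses of Theorem 3.1.

- The number $k=L^d$ is odd and at least 3.
- We have $0.4K\le J\le0.5K$. This gives $J+n\le K$. It also gives $J\ge4n$, which is equivalent to $\Delta\ge4kD$.
- For large $s$ we have $dm^2\le L^\kappa$. Hence $kD^2\Delta/\beta=(dm^2/L^\kappa)\,nJ\le sK\le T$.

Call a factor *negligible* if it and its reciprocal are at most $2^{O(\lambda^{2/3}\log\lambda)}$. The quantities $(d+1)^d$, $3^{3d}$, $L^\kappa$ and $dm^2$ are negligible. Maximality of $L$ gives $3^{3d}n>s/10$. So, up to negligible factors, $n=s$, $L^d=s^{1/3}$ and $h=s^{2/3}$. Finally,
$$\beta h\Delta=\frac{J}{dm^2(d+1)^{2d}}$$
equals $K$ up to a negligible factor. Theorem 3.1 yields
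$$V_u\ \ge\ 2^{-O(\lambda^{2/3}\log\lambda)}\cdot s\sqrt{\frac{KT}{s^{2/3}+u}}\qquad(0\le u\le s),$$
which contains all three lower bounds. ∎

## 4 Matching the lower bound

### 4.1 Ordered slates with $u$ probes

**Theorem 4.1.** *For $1\le u\le s$ and $T\ge K$, the algorithm of Figure 2 satisfies, against every oblivious adversary,*
$$\mathbb E[\mathrm{Regret}_T]\le2s\sqrt{K\ln(K)T/u}+sK\big(1+2\ln(T/K)\big).$$

As in [10], let $\mathcal M$ be the convex hull of the $s\times K$ indicator matrices of slates. For $F\subseteq[s]$, write $M(F,j)=\sum_{i\in F}M_{ij}$. Let $\mathcal D$ be the Bregman divergence of
$$\psi(\mathbf M)=\sum_{ij}\big(\eta^{-1}M_{ij}\ln M_{ij}-2\ln M_{ij}\big).$$
The logarithmic barrier keeps all entries of the iterates positive.

---

**Bandit Algorithm for Separable Clicks with Probes**

**Initialization:** Set every entry of $\mathbf M(1)$ to $1/K$, and set $\eta=\sqrt{u\ln(K)/(KT)}$.

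**For** $t=1,\dots,T$, writing $\mathbf M=\mathbf M(t)$:

1. Display a random slate $\pi$ whose indicator matrix has mean $\mathbf M$.
2. Independently, probe a uniformly random $u$-set $S$, and pick a uniform $i_0\in S$. Let $S^i=S$ for $i\in S$, and $S^i=(S\setminus\{i_0\})\cup\{i\}$ otherwise.
3. For each clicked position $i$, let $F=S^i\cap E_t$, and set column $\pi(i)$ of $\hat{\mathbf R}(t)$ to $\mathbf 1_F/M(F,\pi(i))$. Set all other columns to zero.
4. Let $\mathbf M(t+1)$ maximize $\hat{\mathbf R}(t)\bullet\mathbf M'-\mathcal D(\mathbf M',\mathbf M)$ over $\mathbf M'\in\mathcal M$.

---

Figure 2: The algorithm. The set $F$ is observable, because $i$ was clicked and the rest of $S^i$ was probed.

*Proof.* Condition on the past and drop the index $t$. By symmetry, $S^i$ is uniform among the $u$-sets containing $i$.

Fix $j\in A$ and a $u$-set $U$. The probability that $j$ is clicked at some position $i$ with $S^i=U$ is $M(U\cap E,j)/\binom{s-1}{u-1}$. On this event, column $j$ of $\hat{\mathbf R}$ is $\mathbf 1_{U\cap E}/M(U\cap E,j)$. Summing over the sets $U$ that meet $E$ gives
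$$\mathbb E[\hat R_{ij}]=\mathbf 1[i\in E],\qquad\mathbb E\sum_iM_{ij}\hat R_{ij}^2\le\binom su\Big/\binom{s-1}{u-1}=\frac su.$$
Columns outside $A$ are zero. Thus $\hat{\mathbf R}$ is unbiased, and
$$\mathbb E\sum_{ij}M_{ij}\hat R_{ij}^2\le sK/u.\tag{9}$$

Let $\mathbf M'$ be the next iterate. For any $\mathbf Y\in\mathcal M$ with positive entries, first-order optimality gives
$$\hat{\mathbf R}\bullet(\mathbf Y-\mathbf M)\le\mathcal D(\mathbf Y,\mathbf M)-\mathcal D(\mathbf Y,\mathbf M')+\big[\hat{\mathbf R}\bullet(\mathbf M'-\mathbf M)-\mathcal D(\mathbf M',\mathbf M)\big].\tag{10}$$

We bound the bracket one coordinate at a time. Write $M'_{ij}=(1+z)M_{ij}$, $g=M_{ij}\hat R_{ij}\in[0,1]$ and $\omega=2+M_{ij}/\eta$. If $z\le0$, the coordinate contributes at most zero. If $z>0$, then $(1+z)\ln(1+z)-z\ge z-\ln(1+z)$, so it contributes at most
$$gz-\omega\big(z-\ln(1+z)\big)\le\omega\Big(-\ln\big(1-\tfrac g\omega\big)-\tfrac g\omega\Big)\le\frac{g^2}\omega\le\eta M_{ij}\hat R_{ij}^2.$$
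The first inequality maximizes over $z$, and the second uses $g/\omega\le1/2$.

Let $\mathbf M^\star$ be the indicator matrix of the best slate, and take $\mathbf Y=(1-K/T)\mathbf M^\star+(K/T)\mathbf M(1)$. Its total reward is within $sK$ of the best. Its entries are at least $1/T$ and sum to $s$, so
$$\mathcal D(\mathbf Y,\mathbf M(1))\le\frac{s\ln K}\eta+2sK\ln(T/K).$$
Summing (10) over rounds and using (9), we get
$$\mathbb E[\mathrm{Regret}_T]\le sK+\frac{s\ln K}\eta+2sK\ln(T/K)+\frac{\eta sKT}u.$$
Our choice of $\eta$ gives the stated bound. ∎

For $T\ge sK$, put $\tau=\sqrt{T/(sK)}\ge1$. The additive term in Theorem 4.1 is
$$sK(1+2\ln s+4\ln\tau)\le(4+2\ln s)\sqrt{sKT},$$
and $\sqrt{sKT}\le s\sqrt{KT/u}$. This completes the proof of Theorem 2.1.

### 4.2 Ordered slates with no probes

Theorem 3.1 also connects the case $u=0$ to the number-on-the-forehead model of communication [7]. For a prime $q$, consider the relation
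$$\mathcal F_q=\{(X,j,z)\in\mathbb F_q\times\mathbb F_q^3\times\mathbb F_q^4:\ X=z_0+z_1j_1+z_2j_2+z_3j_3\}.$$
Relations defined by hashing in this way were studied by Beame et al. [4].

A *cylinder intersection* is a set of the form
$$\mathcal C=\{(X,j,z):(X,j)\in\mathcal C_1,\ (X,z)\in\mathcal C_2,\ (j,z)\in\mathcal C_3\}.$$
Let $\gamma_q$ be the largest value of $|\mathcal C|/|\mathcal F_q|$ over cylinder intersections $\mathcal C\subseteq\mathcal F_q$.

**Theorem 4.2.** *Let $q\ge11$ be prime, $s=q^2$, $K=2q^3$ and $T\ge q^7$. If $\gamma_q\ge2/q$, then*
$$V_0\ge2^{-14}\,\gamma_q^3\,s^{3/4}\sqrt{KT}.$$

*Proof.* Let $\mathcal C$ attain $\gamma=\gamma_q$, and let $z$ be uniform. The probabilities $p(X,j)=\Pr[(X,j,z)\in\mathcal C]$ are at most $1/q$ and have average $\gamma/q$. Call $(X,j)$ *good* if $p(X,j)\ge\beta:=\gamma/(2q)$.

At least a $\gamma/2$ fraction of the pairs are good. So at least $h=\lceil\gamma q/4\rceil$ values of $X$ each lie in at least $\Delta=\lceil\gamma q^3/4\rceil$ good pairs. Keep $h$ such points and $\Delta$ good pairs at each. For each of the $J=q^3$ values of $j$, let $N_j$ be its set of kept partners.

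Let $P$ consist of the kept points with $(X,z)\in\mathcal C_2$. For given $j$ and $z$, at most one $X$ has $(X,j,z)\in\mathcal C$. If there is one and it lies in $N_j$, put $j$ in $Q$ with probability $\beta/p(X,j)$.

If $j\in Q$ and $X'\in N_j\cap P$, then $(X',j,z)$ satisfies all three conditions defining $\mathcal C$, so $X'=X$. This proves (a) and (b). Two distinct values of $j$ both hash to a given $X$ with probability $q^{-2}$. This proves (c) with $D=\lfloor\gamma q/2\rfloor\ge\gamma q/4$.

Take $k=q$. Then $4kD\le2\gamma q^2\le\Delta$, $hD\le s$, $J+hD\le K$ and $kD^2\Delta/\beta\le q^7$. Theorem 3.1 gives
$$V_0\ge\frac{\gamma^2q^2}{2^{12}}\sqrt{\frac{\gamma^2q^2T}8}=2^{-14}\gamma^3s^{3/4}\sqrt{KT}.\qquad∎$$

Suppose that an algorithm without probes had regret $O(s^{3/4-c}\sqrt{KT})$ for these parameters, with $c>0$ fixed. Then $\gamma_q\le q^{-\Omega(1)}$. The nondeterministic number-on-the-forehead complexity of $\mathcal F_q$ is at least $\log_2(1/\gamma_q)$, so it would be linear in the input length. Its public-coin randomized complexity is constant, by an equality test.

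For comparison, the strongest explicit separations of this kind that we know of have lower bounds of order $N^{1/3}$ [11] and $N^{1/2}$ [12] on $N$-bit inputs.

## 5 Conclusions and Future Work

For polynomially many ads and all horizons $T\ge sK$, ordered slates with separable clicks are polynomially harder in $s$ than unordered slates. In this range, the ordered bound of [10] can be improved by a factor of at most $s^{1/3+o(1)}$ from clicks alone. With $u\ge s^{2/3}$ probes, the best possible improvement is $\sqrt u$, up to $s^{o(1)}$. These statements are asymptotic in $s$, and the constants do not give a separation for small pages.

The main open question is the exponent for $u<s^{2/3}$, especially $u=0$. Better tangency systems would raise the lower bound directly through Theorem 3.1.

Two restrictions also deserve study. Our users examine arbitrary sets of positions, so the proof does not cover users who always read a prefix of the page. The construction also needs many nearly transversal flats through each point, and we do not know what happens when $K$ is exponential in $s$.
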